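\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{assump}{Assumption}

\title{\LARGE \bf Maintaining Strong Robustness in Synchronous Multi-Robot Networks with Byzantine Robots using Distributed Control Barrier Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Strong $r$-robustness lets followers track their leaders despite misbehaving agents. Lee and Panagou maintain it without a fixed topology using a Control Barrier Function (CBF) that is centralized, needs unbounded inputs, and relies on every robot to obey the controller. This paper gives each double-integrator robot its own CBF, built from one short packet per neighbor in each synchronous, lossless round. These CBFs are valid under bounded inputs and include collision and obstacle avoidance. From a safe start and under a speed limit, they keep the normal robots strongly $(r-F)$-robust even if each has up to $F<r$ neighbors that lie and move arbitrarily. Without faults, they leave unchanged every well-separated motion of speed at most $V_0$ that starts after an initial wait and whose graph percolates in $D$ steps with a range margin of about $2V_0D\tau$, where $\tau$ is the round length. In an explicit parameter range, we prove that this margin is optimal, including the factor $2$, among deterministic local controllers with bounded displacement per round.
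\end{abstract}

\section{Introduction}
Robot teams often coordinate through leader-follower consensus, in which a few leaders hold a reference value and the other robots learn it from their neighbors. A single misbehaving robot can defeat the standard protocol. The Weighted Mean-Subsequence-Reduced (W-MSR) algorithm \cite{leblanc} restores convergence when the communication graph is strongly $r$-robust for a large enough $r$ \cite{mitra,usevitch}. Since links depend on distance, a moving team has to protect this property through its motion.

Lee and Panagou \cite{source} did so without prescribing a topology. Their main result \cite[Thm.~3]{source} states that a function composed from smoothed bootstrap percolation is a valid Control Barrier Function (CBF). It requires unbounded inputs, a robot with a strictly extreme coordinate, and more than $r$ leaders, and its safe set is an inner approximation. Validity together with collision and obstacle constraints is left open there. Moreover, the controller reads the true state of every robot and sets every input, including those of the robots that the team is defending against.

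The closest later work is the distributed controller of \cite{distributed}. It treats single integrators and replaces robustness by a degree bound of $F+\lfloor n/2\rfloor$, for $n$ robots of which $F$ are malicious. Its guarantee assumes that malicious robots follow the motion law and falsify their reported connectivity by a constant. In \cite{partial}, percolation is run distributedly among liars, but motion is not controlled. Combinatorial CBFs \cite{combinatorial} describe threshold constraints exactly, using a global pivot and assuming joint feasibility. Worst-case CBF constraints \cite{adversarial} allow adversarial inputs but can become infeasible, and \cite{bubble} obtains bounded-input feasibility for one second-order robot among obstacles. For ordinary connectivity among cooperating robots, distributed reconfiguration is studied in \cite{schuresko,cornejo}. That message propagation limits useful robot speed was emphasized in \cite{mclurkin}. We know of no earlier controller that provably maintains strong robustness of a reconfigurable network when some robots control both their messages and their motion.

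\emph{Contributions:} We assume synchronous, lossless rounds of length $\tau$, a speed limit, and a safe initial state (Assumptions~\ref{as:speed} and~\ref{as:init}).
\begin{enumerate}
\item We construct one smooth CBF per robot and round, from one-hop data. It is valid under bounded inputs, includes collision and obstacle constraints, and gives a closed-form, locally Lipschitz controller (Theorem~\ref{thm:valid}). No extreme robot is needed, and $r$ leaders suffice.
\item If each normal robot has at most $F<r$ Byzantine neighbors, the normal robots remain strongly $(r-F)$-robust and avoid each other and the obstacles (Theorem~\ref{thm:safe}). The case $F=0$ is the guarantee sought in \cite{source}. The loss of $F$ is unavoidable.
\item We give a condition under which a robot with no Byzantine neighbor keeps its desired input, whatever is sent elsewhere (Theorem~\ref{thm:free}). Without faults, every strongly $r$-robust, collision-free $C^2$ path can be followed exactly at low speed (Corollary~\ref{cor:path}).
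\item For fault-free motions of speed $V_0$ and percolation depth $D$, the smallest range margin that any deterministic local controller can work with is $2V_0D\tau$, up to terms independent of $D$. Ours attains it (Theorem~\ref{thm:opt}). This holds in a stated parameter range, among controllers that move a robot at most an eighth of the communication range per round.
\end{enumerate}
Our barrier differs from that of \cite{source}: it uses a small memory and is rebuilt in each round.

\emph{Organization:} Sections~\ref{sec:not} and~\ref{sec:pre} fix the notation and the problem. Section~\ref{sec:cert} develops local certificates of robustness, and Section~\ref{sec:cbf} turns them into a CBF. Section~\ref{sec:perf} analyzes performance, and Section~\ref{sec:con} concludes.

\section{Notation}\label{sec:not}
The robots form the set $\mathcal V=\{1,\dots,n\}$. It is split into $l$ leaders $\mathcal L$ and $f\ge1$ followers $\mathcal F$, and we fix an integer $1\le r\le l$. We write $|\cdot|$ for cardinality and $\|\cdot\|$ for the Euclidean norm. The map $\Pi_\rho$ is the projection onto the closed ball of radius $\rho$ about the origin; $\Pi_\rho(y)$ is $1$-Lipschitz in each of $\rho$ and $y$. A superscript $N$ is a round index. The $r$-th largest entry of a list with fewer than $r$ entries is $-\infty$.

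\section{Preliminaries and Problem Statement}\label{sec:pre}
\subsection{System Dynamics}
Robot $i$ has state $x_i=(p_i,v_i)\in\mathbb R^{2m}$, $m\ge1$, and obeys
\begin{equation}
\dot p_i=v_i,\qquad \dot v_i=u_i\in U=\{u:\|u\|\le a\},
\label{eq:dyn}
\end{equation}
where $a>0$. It knows its own state in a common frame, and a finite set $\mathcal O$ of point obstacles. Its desired input $u_{i,\mathrm{des}}(t,x_i)\in U$ is piecewise continuous in $t$ and locally Lipschitz in $x_i$, locally uniformly in $t$.

Let $\Delta_{ij}=\|p_i-p_j\|$. The graph $\mathcal G(t)$ joins distinct robots with $\Delta_{ij}(t)<R$, and $\mathcal N_i(t)$ is the neighbor set of $i$. Robots are \emph{collision-free} if they are more than $\Delta_d\in[0,R)$ from each other and more than $\Delta_o\ge0$ from $\mathcal O$.

Round $N\ge0$ begins at $t_N=N\tau$. At that instant each robot broadcasts one packet, composed before it reads the packets of that round. The packet reaches exactly $\mathcal N_i(t_N)$ and identifies its sender. A controller is \emph{local} if each robot's inputs and packets are deterministic, causal functions of its own state, its own desired input, and the packets it has received.

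\subsection{Strong $r$-Robustness, Faults and W-MSR}
\begin{definition}[\textbf{strongly $r$-robust} \cite{mitra}]
A graph is strongly $r$-robust, with respect to the leaders it contains, if every nonempty set $\mathcal S$ of its followers has a member with at least $r$ neighbors outside $\mathcal S$.
\end{definition}

\begin{definition}[\textbf{$F$-local Byzantine set}]
The robots of a fixed, unknown set $\mathcal A\subset\mathcal V$ are Byzantine. They move arbitrarily and may send each neighbor a different packet, or none, but cannot forge identities. The others, $\mathcal M=\mathcal V\setminus\mathcal A$, are normal. The set $\mathcal A$ is $F$-local if $|\mathcal N_i(t_N)\cap\mathcal A|\le F$ for all $i\in\mathcal M$ and all $N$.
\end{definition}

Leaders may be Byzantine, and reported states may be false. Malformed packets are ignored. We write $\mathcal G_{\mathcal M}(t)$ for the subgraph induced by $\mathcal M$.

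In W-MSR \cite{leblanc}, normal leaders hold a value $f_l$. In each round a normal follower $i$ discards the $F$ largest received values above its own value $y_i$ and the $F$ smallest below it (all of them if there are fewer). It then takes a convex combination of $y_i$ and the remaining values, with weights at least $\alpha\in(0,1)$.

\subsection{Problem Statement}
We seek a local controller for \eqref{eq:dyn} that keeps $\mathcal G_{\mathcal M}(t)$ strongly $(r-F)$-robust and the normal robots collision-free, for every $F$-local $\mathcal A$ with $F<r$. It should return $u_{i,\mathrm{des}}$ on as large a class of motions as possible. Collisions with Byzantine robots are not covered, as a robot that moves arbitrarily cannot be evaded.

\subsection{Control Barrier Functions}
Let $\phi$ be smooth and positive on an open set $\mathcal X$ and tend to zero at its boundary. Given $\gamma>0$, we call $\phi$ a \emph{valid CBF} if $\max_{u\in U}\dot\phi\ge-\gamma\phi$ on $\mathcal X$. We will prove the stronger inequality $\max_{u\in U}\dot\phi\ge0$. It gives the usual CBF condition \cite{ames} for $\phi-\epsilon$ on $\{\phi\ge\epsilon\}$, for every $\epsilon>0$.

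Our design parameters are $\gamma$ and a speed limit $V>0$. Set
\[
T=V/a,\qquad q_i=p_i+Tv_i .
\]
The look-ahead point $q_i$ plays the role of the first stage of a high-order CBF \cite{xiao}. It is useful because of the following elementary fact; see \cite{isleyen} for related convex motion bounds.

\begin{lemma}\label{lem:convex}
Let $\mathcal K$ be convex and let $y$ be $C^1$ on $[s,t]$. If $y(s)\in\mathcal K$ and $y+T\dot y\in\mathcal K$ on $[s,t]$, then $y(t)\in\mathcal K$.
\end{lemma}
\begin{proof}
The identity
\[
y(t)=e^{-\frac{t-s}{T}}y(s)+\int_s^t\frac1Te^{-\frac{t-\xi}{T}}(y+T\dot y)(\xi)\,d\xi
\]
expresses $y(t)$ as an average over a compact subset of $\mathcal K$.
\end{proof}

A pair of robots is \emph{anchored} if $\|p_i-p_j\|<R$ and $\|q_i-q_j\|<R$. It is \emph{clear} if the segment $[p_i-p_j,\,q_i-q_j]$ is at distance more than $\Delta_d$ from the origin. A pair $(i,o)$ with $o\in\mathcal O$ is clear if $[p_i-o,\,q_i-o]$ is at distance more than $\Delta_o$ from the origin.

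\begin{assump}\label{as:speed}
$2V(\tau+T)\le R-\Delta_d$.
\end{assump}
\begin{assump}\label{as:init}
At $t=0$, the normal robots have speed less than $V$ and are clear of each other and of the obstacles. Their anchored pairs form a strongly $(r-F)$-robust graph on $\mathcal M$.
\end{assump}

\begin{remark}
For any $a$ and $\tau$, Assumption~\ref{as:speed} holds when $V$ is small. Assumption~\ref{as:init} holds for every collision-free, strongly $r$-robust team at rest, because deleting $\mathcal A$ costs each normal robot at most $F$ neighbors. If $a$ may be large and $\tau$ small, as in \cite{source}, such a team may have any velocities: choose $V$ above all speeds, and then make $T$ and $\tau$ small.
\end{remark}

\subsection{Bootstrap Percolation}
In bootstrap percolation (BP), the leaders are active at step $0$. A follower is active at step $k+1$ if at least $r$ of its neighbors are active at step $k$. The active set only grows, and a graph is strongly $r$-robust if and only if all its nodes are active at step $f$ \cite{mitra}.

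For a \emph{margin} $\mu>0$, let $\mathcal G_\mu(t)$ be the graph on $\mathcal M$ whose edges satisfy $\Delta_{ij}(t)\le R-\mu$. A normal robot is \emph{$(\mu,D)$-active at $t$} if it is active at step $D$ of BP on $\mathcal G_\mu(t)$.

\section{Local Certificates for Strong $r$-Robustness}\label{sec:cert}
The danger in local reconfiguration is that two distant robots each drop a link because the other link still exists. We prevent this with one number per robot.

\subsection{Certificate Update}
Robot $i$ stores a value $z_i^N\in[-\infty,\infty]$ and a parent set $\mathcal P_i^N$. Its packet in round $N$ is $(x_i(t_N),z_i^N,\mathcal P_i^N)$. A leader always has $z_i^N=\infty$ and $\mathcal P_i^N=\emptyset$. A follower starts with $z_i^0=-\infty$ and $\mathcal P_i^0=\mathcal V\setminus\{i\}$, which it sends as a flag.

In round $N$, follower $i$ computes distances from the reported states. It calls a sender $j$ a \emph{candidate} if
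\begin{equation}
R-\Delta_{ij}(t_N)\ge2V(\tau+T),
\label{eq:cand}
\end{equation}
and gives each candidate the score $\min\{z_j^N,R-\Delta_{ij}(t_N)\}$. With $w_i^N$ the $r$-th largest score, it sets
\begin{equation}
z_i^{N+1}=\max\{z_i^N,w_i^N\}-2V\tau .
\label{eq:update}
\end{equation}
If $w_i^N>z_i^N$, the follower \emph{switches}: $\mathcal P_i^{N+1}$ consists of the $r$ candidates with the largest scores, with ties broken by index. Otherwise $\mathcal P_i^{N+1}=\mathcal P_i^N$.

This is a max-min form of BP in which old information loses value at the largest possible relative speed. Changing parents only for a better label is the device behind loop-free routing \cite{dsdv}. The rule needs no knowledge of $n$, $F$, or the depth of the network.

\subsection{Properties of the Certificates}
For a normal follower $i$, define its \emph{support} $\mathcal Q_i^N\subseteq\mathcal P_i^N$, which is used only in the analysis. If $z_i^N=-\infty$, then $i$ has never switched, and $\mathcal Q_i^N$ is the set of normal robots anchored to $i$ at $t=0$. Otherwise $\mathcal Q_i^N=\mathcal P_i^N\setminus\mathcal A$. We first show that no lie can make the supports circular.

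\begin{lemma}\label{lem:support}
Let $\mathcal A$ be $F$-local and let Assumption~\ref{as:init} hold. For every $N$ and every nonempty set $\mathcal S$ of normal followers, some $i\in\mathcal S$ has $|\mathcal Q_i^N\setminus\mathcal S|\ge r-F$.
\end{lemma}
\begin{proof}
Put $\theta_i^K=z_i^K+2Vt_K$. By \eqref{eq:update},
\[
\theta_i^{K+1}=\max\{\theta_i^K,\ w_i^K+2Vt_K\}.
\]
So $\theta_i^K$ is nondecreasing in $K$, and it increases exactly when $i$ switches. Let $\theta=\max_{i\in\mathcal S}\theta_i^N$. If $\theta=-\infty$, the claim is Assumption~\ref{as:init}.

Otherwise, take the least $K\ge0$ such that $\theta_i^{K+1}=\theta$ for some $i\in\mathcal S$, and fix this $i$. Then $K<N$, and $K$ is the last round before $N$ in which $i$ switched. Hence $\mathcal P_i^N$ consists of $r$ members of $\mathcal N_i(t_K)$, of which at least $r-F$ are normal. Each normal $j\in\mathcal P_i^N$ has $z_j^K\ge w_i^K$, that is, $\theta_j^K\ge\theta$. If $j\in\mathcal S$, then $\theta\le\theta_j^K\le\theta_j^N\le\theta$. Since $\theta_j^0=-\infty$, this forces $K\ge1$ and contradicts the choice of $K$. Thus $\mathcal Q_i^N\cap\mathcal S=\emptyset$.
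\end{proof}

Next we show that $z_i^N$ is a sound estimate of the margin, and we bound how far it lags.

\begin{lemma}\label{lem:value}
Suppose the normal robots have speed at most $V$. Whatever the Byzantine robots do, the following hold.
\begin{enumerate}
\item[(a)] If $i,j\in\mathcal M$ and $j\in\mathcal P_i^N$, then $R-\Delta_{ij}(t_N)\ge z_i^N$.
\item[(b)] If $\mu\ge2V(D\tau+T)$ and $i$ is $(\mu,D)$-active at $t_N$, then $z_i^{N+D}\ge\mu-2VD\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
A distance between normal robots changes by at most $2V\tau$ per round.

(a) We may assume $z_i^N>-\infty$. Let $K<N$ be the last round in which $i$ switched. Then $z_i^N=w_i^K-2V\tau(N-K)$ and $w_i^K\le R-\Delta_{ij}(t_K)$, which gives the claim.

(b) We show by induction on $k\le D$ that a robot which is $(\mu,k)$-active at $t_N$ has $z_i^{N+k}\ge\mu-2Vk\tau$. This is true of leaders, and hence for $k=0$. Let $k<D$ and let follower $i$ be $(\mu,k+1)$-active. It has $r$ neighbors $j$ in $\mathcal G_\mu(t_N)$ that are $(\mu,k)$-active. For each of them,
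\[
R-\Delta_{ij}(t_{N+k})\ge\mu-2Vk\tau\ge2V(\tau+T).
\]
So each is a candidate in round $N+k$, with score at least $\mu-2Vk\tau$. Further candidates cannot lower the $r$-th largest score, and \eqref{eq:update} completes the induction.
\end{proof}

\section{CBF Composition}\label{sec:cbf}
\subsection{A Single CBF for Each Robot}
Fix a normal robot $i$ and a round $N$. Whether a pair is anchored or clear is decided from the states reported at $t_N$. Let $c_{ij}=\frac12(q_i(t_N)+q_j(t_N))$. For a clear pair, let $\nu_{ij}$ be the unit vector toward the point of its segment nearest the origin, and define $\nu_{io}$ likewise. For every point $y$ of the segment, $\nu_{ij}^\top y$ is at least the distance of the segment from the origin. For normal robots, $\nu_{ji}=-\nu_{ij}$.

Robot $i$ forms a list $\mathcal H_i^N$ of functions of its own state:
\begin{align}
&V^2-\|v_i\|^2, \label{eq:hv}\\
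&R^2/4-\|q_i-c_{ij}\|^2, \label{eq:hl}\\
&\nu_{ij}^\top(q_i-c_{ij})-\Delta_d/2, \label{eq:hc}\\
&\nu_{io}^\top(q_i-o)-\Delta_o. \label{eq:ho}
\end{align}
It includes \eqref{eq:hl} for each anchored sender $j$ with $j\in\mathcal P_i^N$ or $i\in\mathcal P_j^N$. It includes \eqref{eq:hc} for each clear sender and \eqref{eq:ho} for each clear obstacle. In particular, a parent that is not anchored is not pursued. The midpoint ball \eqref{eq:hl} comes from \cite{ando}, and \eqref{eq:hc} adapts buffered Voronoi cells \cite{zhou}.

On $\mathcal X_i^N=\{x_i: h(x_i)>0\ \forall h\in\mathcal H_i^N\}$, we add the reciprocal barriers \cite{ames} and invert:
\begin{equation}
\phi_i^N=\Big(\sum_{h\in\mathcal H_i^N}\frac1h\Big)^{-1}.
\label{eq:phi}
\end{equation}
During $[t_N,t_{N+1})$, the robot applies
\begin{equation}
u_i=\arg\min_{u\in U}\|u-u_{i,\mathrm{des}}\|^2\quad\text{s.t.}\quad\dot\phi_i^N\ge-\gamma\phi_i^N .
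\label{eq:qp}
\end{equation}

\begin{thm}\label{thm:valid}
Let $\|v_i(t_N)\|<V$, and let the received packets be arbitrary. Then $x_i(t_N)\in\mathcal X_i^N$, and $\phi_i^N$ is a valid CBF for \eqref{eq:dyn}, with $\max_{u\in U}\dot\phi_i^N\ge0$ on $\mathcal X_i^N$. The solution of \eqref{eq:qp} is locally Lipschitz in $(x_i,u_{i,\mathrm{des}})\in\mathcal X_i^N\times U$. The closed loop has a unique solution on $[t_N,t_{N+1}]$, which stays in $\mathcal X_i^N$.
\end{thm}
\begin{proof}
We drop the indices of $\phi$, $\mathcal X$ and $\mathcal H$. At $t_N$ we have $q_i-c_{ij}=\frac12(q_i-q_j)$. Thus \eqref{eq:hl} is positive for anchored pairs, and \eqref{eq:hc} and \eqref{eq:ho} are positive for clear pairs. So $x_i(t_N)\in\mathcal X$.

On $\mathcal X$, the function $\phi$ is smooth and $0<\phi\le h$ for all $h\in\mathcal H$. Differentiating \eqref{eq:phi} gives
\begin{equation}
\frac{\dot\phi}{\phi}=\sum_{h\in\mathcal H}\frac{\phi}{h}\cdot\frac{\dot h}{h},\qquad\sum_{h\in\mathcal H}\frac{\phi}{h}=1 .
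\label{eq:avg}
\end{equation}
The braking input $u=-v_i/T$ has norm less than $a$. It makes $\dot q_i=v_i+Tu=0$ and does not decrease \eqref{eq:hv}. Hence it gives $\dot\phi\ge0$, which proves validity.

Write the constraint in \eqref{eq:qp} as $b^\top u+b_0\ge0$, with $b,b_0$ smooth on $\mathcal X$, and let $u_d=u_{i,\mathrm{des}}$. Braking satisfies the constraint strictly. At a point with $b=0$ we therefore have $b_0>0$, so $u_i=u_d$ near that point. Where $b\ne0$, put $e=b/\|b\|$ and $\beta=-b_0/\|b\|$, so that $\beta<a$. We claim that
\begin{equation}
u_i=\max\{\beta,e^\top u_d\}\,e+\Pi_\rho\big(u_d-(e^\top u_d)e\big),
\label{eq:closed}
\end{equation}
where $\rho=(a^2-\max\{\beta,0\}^2)^{1/2}$. If $e^\top u_d\ge\beta$, both sides equal $u_d$. Otherwise the minimizer lies in $U\cap\{e^\top u=\beta\}$, a ball in that hyperplane with center $\beta e$ and radius $(a^2-\beta^2)^{1/2}$. For $\beta\ge0$ this gives \eqref{eq:closed}. For $\beta<0$ we have $|e^\top u_d|>|\beta|$, so neither radius clips $u_d-(e^\top u_d)e$, and \eqref{eq:closed} holds again. As $\rho>0$, the expression \eqref{eq:closed} is locally Lipschitz.

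The closed loop thus has a unique maximal solution in $\mathcal X$. Along it, each $h\in\mathcal H$ is at least $e^{-\gamma\tau}\phi(x_i(t_N))$, and the speed is less than $V$. The solution remains in a compact subset of $\mathcal X$, so it extends to $t_{N+1}$.
\end{proof}

\subsection{Robustness Maintenance}
We now show that the individual CBFs together enforce the global property.

\begin{thm}\label{thm:safe}
Let $0\le F<r\le l$, let $\mathcal A$ be $F$-local, and let Assumptions~\ref{as:speed} and~\ref{as:init} hold. Suppose the normal robots update their certificates as in Section~\ref{sec:cert} and apply \eqref{eq:qp}. Then for all $t\ge0$, the problem \eqref{eq:qp} is feasible, the normal robots are collision-free with speed less than $V$, and $\mathcal G_{\mathcal M}(t)$ is strongly $(r-F)$-robust. For $\mathcal A=\emptyset$ and $F=0$, the whole graph $\mathcal G(t)$ is strongly $r$-robust.
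\end{thm}
\begin{proof}
Applying Theorem~\ref{thm:valid} round by round gives feasibility and the speed bound. It also shows that each $h\in\mathcal H_i^N$ is positive on $I_N=[t_N,t_{N+1}]$. We prove two statements at $t_N$ by induction:
\begin{enumerate}
\item[(i)] each normal follower $i$ is anchored to all of $\mathcal Q_i^N$;
\item[(ii)] normal robots are clear of each other and of $\mathcal O$.
\end{enumerate}
Both hold for $N=0$. Assume that they hold for $N$.

\emph{Links.} Let $j\in\mathcal Q_i^N$. Robots $i$ and $j$ are normal and anchored, so they exchange true packets. Since $j\in\mathcal P_i^N$, both include \eqref{eq:hl}, with the same center. Hence $\|q_i-q_j\|<R$ on $I_N$. Lemma~\ref{lem:convex} with $y=p_i-p_j$ shows that the pair stays anchored on $I_N$.

If $i$ does not switch in round $N$, then $\mathcal Q_i^{N+1}=\mathcal Q_i^N$ and (i) follows for $i$. If it switches, each $j\in\mathcal Q_i^{N+1}$ satisfies \eqref{eq:cand} with its true position. Then $\Delta_{ij}(t_{N+1})<R-2VT$, so $\|q_i-q_j\|<R$ at $t_{N+1}$. This proves (i) for $N+1$.

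\emph{Collisions.} Let $i,j\in\mathcal M$. If $\Delta_{ij}(t_N)\ge R$, then throughout $I_N$ every point of their segment has norm greater than $R-2V(\tau+T)\ge\Delta_d$. If $\Delta_{ij}(t_N)<R$, both robots include \eqref{eq:hc}. Adding the two functions gives $\nu_{ij}^\top(q_i-q_j)>\Delta_d$ on $I_N$. Also $\nu_{ij}^\top(p_i-p_j)>\Delta_d$ at $t_N$. By Lemma~\ref{lem:convex}, the whole segment stays in the half-space $\{y:\nu_{ij}^\top y>\Delta_d\}$. In both cases the pair is clear on $I_N$. For an obstacle, use \eqref{eq:ho} and $y=p_i-o$ in the same way. This proves (ii) for $N+1$.

The argument also shows that, throughout $I_N$, the normal robots are collision-free and $\mathcal Q_i^N\subseteq\mathcal N_i(t)\cap\mathcal M$. Lemma~\ref{lem:support} now gives strong $(r-F)$-robustness.
\end{proof}

The remaining robustness is enough for consensus. The argument is the standard one \cite{leblanc,usevitch}; we include it because our hypothesis concerns $\mathcal G_{\mathcal M}$ only.

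\begin{corollary}
Let the conditions of Theorem~\ref{thm:safe} hold with $r\ge2F+1$. Under W-MSR, $E_N=\max_{i\in\mathcal M}|y_i(t_N)-f_l|$ satisfies $E_{N+f}\le(1-\alpha^f)E_N$.
\end{corollary}
\begin{proof}
Since $\mathcal A$ is $F$-local, all retained values lie in the range of the normal values, so $E_N$ is nonincreasing. Let $\mathcal S_k$ be the set of normal followers with $y_i(t_{N+k})>f_l+(1-\alpha^k)E_N$. A follower that retains a value at or below this level is not in $\mathcal S_{k+1}$. Every follower retains its own value, so $\mathcal S_{k+1}\subseteq\mathcal S_k$. If $\mathcal S_k\ne\emptyset$, one of its members has $F+1$ normal neighbors outside $\mathcal S_k$, and it discards at most $F$ of their values. The inclusion is then strict, so $\mathcal S_f=\emptyset$. The lower bound is symmetric.
\end{proof}

\section{Performance Analysis}\label{sec:perf}
A controller that always brakes would also be safe. In this section we show how much motion \eqref{eq:qp} permits, and compare it with all local controllers.

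\subsection{Freedom of Motion}
Let $\gamma>a/V$ and define
\[
V_0=V-a/\gamma,\qquad\kappa=2V(T+2\tau+2/\gamma).
\]

\begin{thm}\label{thm:free}
Let the conditions of Theorem~\ref{thm:safe} hold. Let $N\ge D\ge1$ and $\mu>2VD\tau+\kappa$. Suppose that at $t_N$ a normal robot $i$
\begin{enumerate}
\item[(a)] has no Byzantine neighbor, and
\item[(b)] is more than $\Delta_d+\kappa$ from its neighbors and more than $\Delta_o+\kappa$ from $\mathcal O$.
\end{enumerate}
Suppose also that all robots in $\mathcal N_i(t_N)\cup\{i\}$ are $(\mu,D)$-active at $t_{N-D}$. Then in round $N$, \eqref{eq:qp} returns $u_{i,\mathrm{des}}$ at every state with $\|v_i\|\le V_0$ and $\|q_i-q_i(t_N)\|\le2V\tau$.
\end{thm}

The last inequality holds automatically during the round, because $\|\dot q_i\|\le V+Ta=2V$.

\begin{proof}
By Lemma~\ref{lem:value}(b), $z_j^N>\kappa$ for all $j\in\mathcal N_i(t_N)\cup\{i\}$. By Lemma~\ref{lem:value}(a), each $j$ that contributes a function \eqref{eq:hl} has $\Delta_{ij}(t_N)<R-\kappa$. We check that $h>0$ and $\dot h\ge-\gamma h$ for every $h\in\mathcal H_i^N$ and \emph{every} $u\in U$.

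For \eqref{eq:hl}, let $\varrho=\|q_i-c_{ij}\|$. Then
\[
\varrho\le2V\tau+\tfrac12\Delta_{ij}(t_N)+VT<R/2-2V/\gamma .
\]
Hence $\gamma h=\gamma(R/2-\varrho)(R/2+\varrho)>4V\varrho\ge-\dot h$.

For \eqref{eq:hc}, the segment at $t_N$ is at distance at least $\Delta_{ij}(t_N)-2VT$ from the origin. So
\[
h\ge\tfrac12(\Delta_{ij}(t_N)-\Delta_d)-VT-2V\tau>2V/\gamma .
\]
For \eqref{eq:ho}, likewise $h>\kappa-VT-2V\tau>2V/\gamma$. In both cases $-\dot h\le2V<\gamma h$.

For \eqref{eq:hv}, $\gamma h\ge\gamma(V^2-V_0^2)=a(V+V_0)>2aV_0\ge-\dot h$.

By \eqref{eq:avg}, every $u\in U$ satisfies $\dot\phi_i^N\ge-\gamma\phi_i^N$. In particular, $u_{i,\mathrm{des}}$ does.
\end{proof}

The controller knows neither $\mu$ nor $D$, so the theorem applies to all such pairs at once. Its hypotheses concern true positions and place no restriction on Byzantine packets. It also shows that no strongly $r$-robust configuration is lost to smoothing.

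\begin{corollary}\label{cor:path}
Let $\mathcal A=\emptyset$ and $a,\tau>0$. Let $\mathbf p:[0,1]\to\mathbb R^{nm}$ be a $C^2$ path of collision-free, strongly $r$-robust configurations. There are $V$, $\gamma$ and a finite-time traversal of $\mathbf p$ from rest such that \eqref{eq:qp} never alters its accelerations.
\end{corollary}
\begin{proof}
At each point of the path, $\mathcal G_\mu$ is strongly $r$-robust for some $\mu>0$, and $\mathcal G_{\mu/2}$ is so at nearby points. By compactness, one $\mu$ works along the whole path, and the clearances are bounded away from zero. Take $D=f$ and $\gamma=2a/V$. Then $V_0=V/2$ and $\kappa=4V(V/a+\tau)$. For small $V$, Assumption~\ref{as:speed} and the margin and clearance conditions of Theorem~\ref{thm:free} hold.

Wait until $t_D$, and then traverse the path with speeds at most $V_0$ and accelerations in $U$. During the wait, the desired input $0$ is the braking input, so it is feasible. Afterwards, Theorem~\ref{thm:free} shows round by round that the desired motion solves the closed loop. By Theorem~\ref{thm:valid} it is the only solution.
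\end{proof}

\subsection{Comparison with All Local Controllers}
Here there are no faults or obstacles. Fix $R$, $a$, $\tau$, $r$, a depth $D\ge2$, a speed $V_0>0$ and a spacing $\sigma$. The team size is arbitrary.

A \emph{$\mu$-motion} is a solution of \eqref{eq:dyn} under open-loop desired inputs that is at rest on $[0,t_D]$. At all times it has speeds at most $V_0$, pairwise distances at least $\sigma$, and all robots $(\mu,D)$-active.

Call a local controller \emph{admissible} if, for all desired inputs, it keeps $\mathcal G(t)$ strongly $r$-robust and moves no robot more than $R/8$ in a round. This is required for every team that starts at rest, strongly $r$-robust and with spacing at least $\sigma$. Packet size, memory and computation are unrestricted. Let $\mu^*$ be the infimum of those $\mu>0$ for which some admissible controller reproduces every $\mu$-motion.

\begin{thm}\label{thm:opt}
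Suppose that $8V_0D\tau\le R$ and
\[
\Delta_d+4V_0\tau+2V_0^2/a<\sigma\le R/4 .
\]
Then, for every $m\ge1$ and $r\ge1$,
\begin{align}
\mu^*&\le2V_0(D+2)\tau+2V_0^2/a, \label{eq:up}\\
\mu^*&\ge2V_0(D-1)\tau-2V_0^2/a-(r-1)\sigma. \label{eq:low}
\end{align}
Controller \eqref{eq:qp}, with suitable $V$ and $\gamma$, achieves every margin above the right side of \eqref{eq:up}.
\end{thm}
\begin{proof}
\emph{Upper bound.} Let $\mu$ exceed the right side of \eqref{eq:up}, and set $V=V_0+a/\gamma$. As $\gamma\to\infty$, we have $V\to V_0$ and $\kappa\to4V_0\tau+2V_0^2/a$. So for large $\gamma$,
\[
\mu>2VD\tau+\kappa,\quad\Delta_d+\kappa<\sigma,\quad V\tau\le R/8 .
\]
The second inequality implies Assumption~\ref{as:speed}. The controller is admissible by Theorem~\ref{thm:safe}. It reproduces every $\mu$-motion by the last paragraph of the proof of Corollary~\ref{cor:path}.

\emph{Lower bound.} We use an indistinguishability argument in the style of \cite{lynch}. Let $\mu>0$ be at most the right side of \eqref{eq:low}, and suppose that an admissible controller reproduces every $\mu$-motion. Put
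\[
\omega=(r-1)\sigma,\quad d=(\mu+\omega)/2,\quad\lambda=R-2d .
\]
Then $d/V_0+V_0/a\le(D-1)\tau$. It follows that $d\le R/8$, $\omega\le2d\le R/4$ and $\lambda\ge3R/4$.

Place clusters $\mathcal C_0,\dots,\mathcal C_{D+1}$ of $r$ robots on the first coordinate axis, with $\mathcal C_k$ at $k\lambda+\{0,\sigma,\dots,\omega\}$. The leaders are $\mathcal C_0\cup\mathcal C_{D+1}$. Robots in consecutive clusters are at most $\lambda+\omega=R-\mu$ apart. We compare three runs, in all of which the desired inputs vanish on $[0,t_D]$.

In run A, the desired motion translates $\mathcal C_0$ by $-d$ and $\mathcal C_1$ by $+d$ along the axis, from rest to rest, while all others stay still. With speed at most $V_0$ and acceleration at most $a$, this takes time at most $d/V_0+V_0/a$. We can therefore complete it by $t_{2D-1}$. Different clusters stay at least $\lambda-\omega-d\ge\sigma$ apart. At every time, BP on $\mathcal G_\mu$ activates $\mathcal C_D,\dots,\mathcal C_1$ within $D$ steps, starting from $\mathcal C_{D+1}$. So this is a $\mu$-motion, and the controller reproduces it. Run B is the mirror image: $\mathcal C_{D+1}$ moves by $+d$ and $\mathcal C_D$ by $-d$. It is reproduced as well. In run AB, all four clusters receive these desired inputs.

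We claim the following about run AB, for $0\le s\le D-2$:
\begin{enumerate}
\item[(i)] the robots of $\mathcal C_0,\dots,\mathcal C_{D-s-1}$ receive the same packets as in run A, through round $D+s$;
\item[(ii)] at $t_{D+s}$, all other robots have first coordinate at least $(D-s)\lambda$.
\end{enumerate}
This holds for $s=0$, because the runs coincide on $[0,t_D]$.

Suppose that it holds for $s$. The robots in (i) have the same desired inputs in both runs. They therefore move as in run A until $t_{D+s+1}$, and send the same packets at that time. In both runs, the other robots then have first coordinate at least $(D-s)\lambda-R/8$. If $s\le D-3$, this gives (ii) for $s+1$, since $\mathcal C_{D-s-1}$ has not moved. Further, $\mathcal C_0,\dots,\mathcal C_{D-s-2}$ have first coordinate at most $(D-s-2)\lambda+\omega+d$, and
\[
2\lambda-R/8-\omega-d\ge R .
\]
So in round $D+s+1$ they hear only robots listed in (i), in both runs. This gives (i) for $s+1$ and proves the claim.

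Take $s=D-2$. At $t_{2D-1}$, clusters $\mathcal C_0$ and $\mathcal C_1$ have completed their translations, and all other robots have first coordinate at least $2\lambda-R/8\ge\lambda+d$. Thus every follower is at least $\lambda+2d=R$ from the leader at $-d$. The mirrored comparison with run B shows that $\mathcal C_{D+1}$ has completed its translation, and that no follower is adjacent to its outermost leader. The two leader clusters are now at least $(D+1)\lambda+2d-\omega>2R$ apart, so no follower is adjacent to both. Each follower thus has at most $r-1$ leaders as neighbors. The set $\mathcal S=\mathcal F$ violates strong $r$-robustness, a contradiction.
\end{proof}

The two bounds differ by $6V_0\tau+4V_0^2/a+(r-1)\sigma$, which depends on neither $D$ nor $R$. Longer packets therefore cannot improve the leading term $2V_0D\tau$.

\subsection{Limits under Byzantine Faults}
Finally, a small example shows that the fault-related restrictions above are necessary.

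\begin{proposition}\label{prop:limit}
Let $1\le F<r$. Consider $r$ leaders and one follower, at rest, with the follower in range of every leader.
\begin{enumerate}
\item[(a)] No controller keeps $\mathcal G_{\mathcal M}$ strongly $(r-F+1)$-robust for every $F$-local $\mathcal A$.
\item[(b)] A local controller that keeps $\mathcal G_{\mathcal M}$ strongly $(r-F)$-robust for every $F$-local $\mathcal A$ must preserve all $r$ links of the follower in every fault-free run.
\end{enumerate}
\end{proposition}
\begin{proof}
Any $F$ leaders form an $F$-local set. Making them Byzantine leaves $r-F$ normal leaders, which proves (a). For (b), suppose that the link to one leader breaks in a fault-free run. Declare $F$ of the other leaders Byzantine, and let them behave exactly as before. The run is unchanged, and the follower has at most $r-F-1$ normal neighbors when the link breaks.
\end{proof}

\begin{remark}
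By (b), such a controller must override the departure of one leader, although that motion is strongly $(r-1)$-robust. So the BP threshold $r$ in Theorem~\ref{thm:free} cannot be lowered. It must also override one of two leaders that wish to move more than $2R$ apart. The same run occurs if the follower is Byzantine and imitates a normal robot. So a Byzantine robot can restrain its own neighbors under any such controller, which is why Theorem~\ref{thm:free} excludes them.
\end{remark}

\section{Conclusion}\label{sec:con}
We have given local CBFs that maintain strong robustness of a reconfigurable network under bounded inputs, together with obstacle avoidance and collision avoidance among normal robots. With $F$-local Byzantine messages and motion, the normal robots retain robustness $r-F$, which is best possible. Under the conditions of Theorem~\ref{thm:opt}, the range margin needed to leave a motion unchanged is optimal to leading order. The results are analytical and assume synchronous, lossless rounds and exact knowledge of each robot's own state. Packet loss, estimation error and hardware evaluation remain to be addressed.

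\end{document}
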